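\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KK}{\boldsymbol{\mathcal{K}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}
\title{A Short Proof of the Consistency of K-Tau Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
K-Tau Centers is a robust clustering procedure due to \citet{GYZ}. It
minimizes the tau scale of \citet{YZ}, applied to the distances from the
observations to their nearest center. The procedure is strongly consistent,
but the existing proof takes ten lemmas and relies on uniform laws of large
numbers. We give a proof that needs a single one-dimensional lemma: the tau
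scale is continuous under convergence in distribution. Because the scale is
equivariant, this lemma also takes care of centers that move off to infinity.
The same proof covers approximate minimizers and stationary ergodic
observations.
\end{abstract}

\section{Introduction}

Many clustering procedures summarize data $\bx_1,\dots,\bx_n\in\mathbb{R}^p$ by
a set of centers $\A=\{\bmu_1,\dots,\bmu_K\}$ and assign each observation to the
closest one. The fit of a point $\bx$ is then measured by the Euclidean distance
\begin{equation*}
D(\bx,\A)=\min_{\bmu\in\A}\|\bx-\bmu\|.
\end{equation*}

K means \citep{Steinhaus,MacQueen} chooses the centers that minimize the sum of
the squares of these distances, and so a few outliers can ruin it. Trimmed
K means \citep{CGM} leaves a prescribed fraction of the largest distances out of
the sum. To avoid having to choose that fraction, \citet{GYZ} proposed to
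minimize a tau scale of the distances. They called the procedure K-Tau-Centers
(K-Tau), and their main theorem says that the sample centers converge almost
surely to the population centers.

Their proof, the only one that we know of, first traps all the centers in a
compact set and then shows that the objective function converges uniformly
there. It uses a bracketing argument, a uniform law for unions of balls, and a
long estimate of how much the scale can change when distant centers are
deleted. Here we show that none of these is needed. The objective function
depends on the data and the centers only through the distribution of one real
variable, the distance to the nearest center, and it is enough to follow that
distribution along subsequences.

Section 2 recalls the scales and the clustering procedure. Section 3 states the
consistency theorem and discusses its assumptions. The Appendix relates our
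argument to earlier ones and contains the complete proof.

\section{K-Tau-Centers}

We define the scales for random variables, so that one definition serves for
both the sample and the population.

\subsection{Scale estimators}

A \emph{$\rho$-function} is a continuous nondecreasing function
$\rho:[0,\infty)\to[0,1]$ such that $\rho(0)=0$, $\rho(\infty)=1$ and
\begin{equation}
0\le u<v \ \text{ and }\ \rho(v)<1\quad\Longrightarrow\quad\rho(u)<\rho(v).
\label{strict}
\end{equation}
In particular $\rho(v)>0$ for $v>0$. An example is the bi-square function
$\rho(u)=1-(1-(u/c)^2)^3I(u\le c)$. The proof of \citet{GYZ} works with
$\rho$-functions that are also differentiable and equal to one beyond some
point. We need neither property.

Fix two $\rho$-functions $\rho_1$ and $\rho_2$, and let $U\ge0$ be a random
variable with $\mathbb{P}(U>0)>1/2$. The \emph{M scale} $s_M(U)$ is the solution
$s>0$ of
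\begin{equation}
\mathbb{E}\,\rho_1(U/s)=1/2,
\label{Mscale}
\end{equation}
which exists and is unique by Lemma \ref{lem} below. The \emph{tau scale} of
\citet{YZ} is
\begin{equation}
s_\tau(U)=s_M(U)\left[\mathbb{E}\,\rho_2\bigl(U/s_M(U)\bigr)\right]^{1/2}.
\label{tauscale}
\end{equation}
When $\mathbb{P}(U>0)\le1/2$ we set both scales equal to zero. They depend only
on the distribution of $U$, and the scale of a sample is that of its empirical
distribution. It is immediate from the definitions that
\begin{equation}
s_\tau(\lambda U)=\lambda s_\tau(U),\qquad\lambda>0.
\label{equiv}
\end{equation}

Formula (\ref{tauscale}) is the one in the appendices of \citet{GYZ}. Their
Section 3 prints it with $\rho_2=\rho_1$, which is a special case, and their
Section 2.1 prints it with exponent $1$. The proof in our Appendix is the same
for every positive exponent.

\subsection{K-Tau clustering}

Let $\KK$ be the family of nonempty subsets of $\mathbb{R}^p$ with at most $K$
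points. For a distribution $G$ on $\mathbb{R}^p$ and $\A\in\KK$ put
\begin{equation*}
S_\tau(G,\A)=s_\tau\bigl(D(\by,\A)\bigr),\qquad\text{where }\by\sim G.
\end{equation*}
Let $F_n$ be the empirical distribution of $\bx_1,\dots,\bx_n$. A set of
\emph{K-Tau centers} is any minimizer $\A_n$ of $S_\tau(F_n,\cdot)$ over $\KK$.

\section{Consistency of K-Tau Centers}

The following result is Theorem 1 of \citet{GYZ}.

\begin{theorem}
\label{thm} Let $\bx_1,\bx_2,\dots$ be independent with common distribution $F$,
and for each $n$ let $\A_n$ be a set of K-Tau centers of the first $n$
observations. Assume that

A1. Every $\A\in\KK$ has probability less than $1/2$ under $F$.

A2. A set $\A_0$ of $K$ distinct points is the unique minimizer of
$S_\tau(F,\cdot)$ over $\KK$.

Then $d_H(\A_n,\A_0)\to0$ almost surely.
\end{theorem}

Here $d_H$ is the Hausdorff distance: $d_H(\A,\B)\le\delta$ when every point of
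either set lies within distance $\delta$ of some point of the other.
\medskip

\noindent\textbf{About the assumptions:} The original A1 bounds the
probabilities by a constant $a<1/2$, and so it implies ours. The original A2 does
not name the family over which the minimum is taken. We have written it as it is
used in the original proof, where sets with fewer than $K$ points are allowed and
are strictly worse than $\A_0$ \citep[proof of Lemma 11]{GYZ}.

One might instead ask only for a unique minimizer $\A_0$ (i) over $\KK$, without
prescribing its size, or (ii) over the sets of exactly $K$ points. Each of these
implies our A2 when the sample scale is nondecreasing in every argument, which is
one of the properties that \citet[Section 2.1]{GYZ} require of a scale
estimator.\footnote{The M scale always has this property. Hence so does
(\ref{tauscale}) if $\rho_2=\rho_1$, or if $\rho_2(t)/t^2$ is nonincreasing, since
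then $s^2\rho_2(u/s)$ is nondecreasing in both $u$ and $s$. The latter is the
usual condition $2\rho_2(t)\ge t\rho_2'(t)$ of \citet{YZ}, and the bi-square
function satisfies it. Theorem \ref{thm} as stated does not need monotonicity.}
Indeed, adding a center then cannot increase $S_\tau(F_n,\cdot)$. By the limit
(\ref{fixed}) in the Appendix, which does not use A2, it cannot increase
$S_\tau(F,\cdot)$ either. In case (i), $\A_0$ must have $K$ points, since
otherwise adding a point would give a second minimizer. In case (ii), any $\A$
with fewer than $K$ points is contained in a set $\B\ne\A_0$ of $K$ points, and
$S_\tau(F,\A)\ge S_\tau(F,\B)>S_\tau(F,\A_0)$.

\section*{Appendix: Consistency}

\citet{GYZ} follow the plan that \citet{Pollard} devised for K means. We deduce
consistency from continuity under weak convergence, an idea that goes back to
\citet{Hampel}. Arguments of this type were given for K means and its variants by
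\citet{CM}, \citet{CGM} and \citet{Jaffe}, and for regression S and MM estimators
by \citet{FMSY}. Splitting the centers into convergent and divergent ones along a
subsequence is also a known device; see \citet{CGM}. The theorems of these papers
do not cover K-Tau, and we use none of them. Our contribution is to observe that,
thanks to (\ref{equiv}), the continuity of the univariate scale is all that the
K-Tau problem requires.

We write $\to_d$ for convergence in distribution, that is, convergence of the
expectations of all bounded continuous functions, and $\to_p$ for convergence in
probability, which implies it. We use three elementary facts
\citep[Chapter 2]{vdV}. Continuous maps preserve $\to_d$. If $\by_n\to_d\by$,
then $\by_n$ is bounded in probability:
$\sup_n\mathbb{P}(\|\by_n\|>R)\to0$ as $R\to\infty$. Finally, Slutsky's lemma says
that $V_n\to_dV$ and $W_n\to_pc$, with $c$ constant, imply $V_n+W_n\to_dV+c$ and
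$W_nV_n\to_dcV$.

\subsection*{Consistency - Lemma}

Part (a) below corresponds to Lemma 3 of \citet{GYZ}, and part (b) uses the
standard argument for monotone estimating equations
\citep[cf.][Lemma 5.10]{vdV}. We prove both.

\begin{lemma}
\label{lem} Let $U\ge0$ be a random variable with $\mathbb{P}(U>0)>1/2$.
\begin{enumerate}
\item[(a)] Equation (\ref{Mscale}) has exactly one solution, and $s_\tau(U)>0$.
\item[(b)] If $U_n\ge0$ and $U_n\to_dU$, then $s_\tau(U_n)\to s_\tau(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $H(s)=\mathbb{E}\,\rho_1(U/s)$ is nonincreasing. By dominated
convergence it is continuous, with $H(0+)=\mathbb{P}(U>0)>1/2$ and
$H(\infty)=0$, so a solution exists. If $s<t$ were two solutions, then
$\rho_1(U/s)=\rho_1(U/t)$ a.s. By (\ref{strict}), $\rho_1(U/s)=1$ a.s.\ on
$\{U>0\}$, which gives the contradiction $H(s)=\mathbb{P}(U>0)>1/2$. Also
$s_\tau(U)>0$, because $\rho_2$ is positive on $(0,\infty)$.

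(b) Put $s=s_M(U)$ and $s_n=s_M(U_n)$, and take $0<t_1<s<t_2$. By (a),
$H(t_1)>1/2>H(t_2)$. Since $\rho_1$ is bounded and continuous, for all large $n$
\begin{equation*}
\mathbb{E}\,\rho_1(U_n/t_1)>1/2>\mathbb{E}\,\rho_1(U_n/t_2).
\end{equation*}
For such $n$ we have $\mathbb{P}(U_n>0)>1/2$ and $t_1<s_n<t_2$. Hence $s_n\to s$.
By Slutsky's lemma $U_n/s_n\to_dU/s$, so
$\mathbb{E}\,\rho_2(U_n/s_n)\to\mathbb{E}\,\rho_2(U/s)$, and both factors in
(\ref{tauscale}) converge.
\end{proof}

\subsection*{Proof of the main result (Strong Consistency)}

\begin{proof}[Proof of Theorem \ref{thm}]
By the strong law of large numbers, almost surely the distribution functions
$F_n$ converge to $F$ at every point of $\mathbb{Q}^p$, and hence, by
monotonicity, at every continuity point of $F$. Fix a realization of the data for
which this happens. From now on $F_n$ and $\A_n$ are not random.

Take random vectors $\by_n\sim F_n$ and $\by\sim F$, so that $\by_n\to_d\by$. For
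each fixed $\A\in\KK$ we have $D(\by_n,\A)\to_dD(\by,\A)$, and
$\mathbb{P}(D(\by,\A)>0)>1/2$ by A1. Lemma \ref{lem} gives
\begin{equation}
S_\tau(F_n,\A)\to S_\tau(F,\A).
\label{fixed}
\end{equation}
Put $U_n=D(\by_n,\A_n)$. Since
$s_\tau(U_n)=S_\tau(F_n,\A_n)\le S_\tau(F_n,\A_0)$, it follows that
\begin{equation}
\limsup_n s_\tau(U_n)\le S_\tau(F,\A_0)<\infty.
\label{upper}
\end{equation}

\begin{enumerate}
\item \textbf{One center stays bounded:} Let $r_n=D(\mathbf{0},\A_n)$ be the
smallest norm of a center, and suppose that $r_n\to\infty$ along a subsequence.
The triangle inequality gives $|U_n-r_n|\le\|\by_n\|$, and $\by_n$ is bounded in
probability, so $U_n/r_n\to_p1$ along this subsequence. By (\ref{equiv}) and
Lemma \ref{lem},
\begin{equation*}
s_\tau(U_n)/r_n=s_\tau(U_n/r_n)\to s_\tau(1)>0.
\end{equation*}
This contradicts (\ref{upper}). Hence $(r_n)$ is bounded.

\item \textbf{Passage to the limit:} Write
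$\A_n=\{\bmu_{n1},\dots,\bmu_{nK}\}$, with repetitions if necessary and with
$\|\bmu_{n1}\|=r_n$. Every subsequence has a further subsequence along which, for
each $k$, either $\bmu_{nk}$ has a limit $\bmu_k\in\mathbb{R}^p$ or
$\|\bmu_{nk}\|\to\infty$. We work along it and let $\A$ be the set of the finite
limits. By Step 1 this set is nonempty, so $\A\in\KK$.

On any fixed ball, the distance to $\bmu_{nk}$ tends uniformly either to the
distance to $\bmu_k$ or to infinity. Taking the minimum over $k$, we see that
$D(\cdot,\A_n)\to D(\cdot,\A)$ uniformly on the ball. As $\by_n$ is bounded in
probability, $U_n-D(\by_n,\A)\to_p0$. Slutsky's lemma now gives
$U_n\to_dD(\by,\A)$, and by Lemma \ref{lem},
\begin{equation}
s_\tau(U_n)\to S_\tau(F,\A).
\label{limit}
\end{equation}

\item \textbf{Identification of the limit:} By (\ref{upper}) and (\ref{limit}),
$S_\tau(F,\A)\le S_\tau(F,\A_0)$, so $\A=\A_0$ by A2. Since $\A_0$ has $K$
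distinct points, all $K$ centers have finite limits, and
\begin{equation*}
d_H(\A_n,\A_0)\le\max_{1\le k\le K}\|\bmu_{nk}-\bmu_k\|\to0.
\end{equation*}
\end{enumerate}
Thus every subsequence of $d_H(\A_n,\A_0)$ has a further subsequence that tends
to zero, and so the whole sequence tends to zero.
\end{proof}
\medskip

\noindent\textbf{Further details:} The proof uses the data only through the weak
convergence of $F_n$ to $F$, and the optimality of $\A_n$ only through
(\ref{upper}). Theorem \ref{thm} therefore holds for stationary ergodic
observations, with the ergodic theorem in place of the strong law. It also holds
for any $\A_n\in\KK$ such that $S_\tau(F_n,\A_n)\le S_\tau(F_n,\A_0)+o(1)$ a.s.

The argument also shows that K-Tau centers always exist. Let $G$ be any
distribution. If some $\A\in\KK$ has probability at least $1/2$ under $G$, then
$S_\tau(G,\A)=0$ and $\A$ is a minimizer. Otherwise $G$ satisfies A1. Take
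$F_n=F=G$ and let $(\A_n)$ be a minimizing sequence for $S_\tau(G,\cdot)$. Steps 1
and 2 use (\ref{upper}) only to know that $s_\tau(U_n)$ is bounded, so they apply,
and by (\ref{limit}) the set $\A$ of Step 2 is a minimizer.

\end{document}
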